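\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sim}{\mathsf{Sim}}

\begin{document}
\title{Provable benefits of representation learning over every fixed metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arora and Risteski separated representation learning from nearest neighbors and manifold learning in a model of movie ratings. Their separation concerns one measure of similarity, the number of movies two users share. We ask whether the benefit is due to learning or only to a poor choice of metric. Their example can in fact be solved by a metric fixed in advance.

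We show that all fixed metrics and representations nevertheless obey one limit: they are no more informative than a few of the user's ratings picked at random. Suppose each user likes a constant fraction of $M$ movies and rates $T$ of them. (i) For every fixed similarity measure, a neighborhood graph of degree $D$ on polynomially many users says no more about a user than $O(D)$ of her ratings, even to an observer who knows everything about the other users. This holds up to the birthday threshold, $DT^2\le M^{1-\epsilon}$. It covers threshold graphs and, under a necessary noise assumption, $D$-nearest-neighbor graphs. (ii) For $T\le M^{1-\epsilon}$, every fixed representation of $b=M^{o(1)}$ bits says no more than $(1+o(1))\,b/\log(M/T)$ ratings. Min-wise hashing attains this, so it is optimal for all downstream tasks at once. (iii) There is a model in which one efficiently learned bit solves the classification task, while every fixed metric needs degree polynomial in $M$ to beat random guessing.
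\end{abstract}

\section{Introduction}

One way to argue that representation learning is useful is to show that simpler methods fail. \citet{AR} do this for collaborative filtering. A user likes the movies of some genres, each of size $m$, and rates $T$ of them. An encoder learned from unlabeled data recovers her genres from very few ratings. When $T\ll\sqrt m$, however, two users share almost no movies, and the authors argue that nearest neighbors and manifold learning then break down.

The argument is about one metric. Someone who sees nearest neighbors fail will usually try another: a different set distance, a hash, a random projection. Does the benefit of representation learning survive when the competing method may use \emph{any} metric, as long as it was not learned? The concern is real. In Section~\ref{s:prefix} we give a fixed metric under which a single nearest neighbor solves the example of \citet{AR}.

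This paper answers the question by determining how much an unlearned method can know about a user. The natural unit turns out to be the number of her ratings that one would have to sample to know as much. A representation of $b$ bits is worth about $b/\log(m/T)$ ratings, and the standard min-hash sketch is optimal, including the leading constant (Section~\ref{s:bits}). A neighborhood graph of degree $D$ is worth $O(D)$ ratings, whatever the metric, up to the birthday threshold (Section~\ref{s:graph}). This second statement is our main result. It does not follow by counting bits, because the graph is built from other users' data, and there is enough of that data to learn the whole model.

Fixed methods therefore fail whenever each rating carries little evidence and many ratings have to be combined. In Section~\ref{s:example} this gives a tight separation between a learned one-bit encoder and all fixed metrics and representations.

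\section{A Framework for Unlearned Representations}
\label{s:framework}

Three considerations shape the definitions.

First, we need to say what it means for a method not to be learned. For any one model, the best encoder is itself a fixed function. What an unlearned method lacks is knowledge of \emph{which movie is which}. We express this by giving the movies random names after the method has been chosen. The method may depend on everything else about the model. A bound that holds on average over the names also holds for some particular naming.

Second, a limit on a representation should not depend on how cleverly it is used. So we let the observer know the model and the naming, and allow unlimited computation. Further labeled data would tell such an observer nothing.

Third, we want one statement for all tasks. So we compare observations directly, by asking whether one can be simulated from the other.

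\medskip
\noindent{\sc framework}\\
{\em A user has a latent representation $h$ and a list $X=(X_1,\dots,X_T)$ of rated movies from $[M]$. The names are given by a uniformly random permutation $\sigma$ of $[M]$, independent of the users and common to all of them. A \emph{fixed} representation or similarity measure is a function chosen without knowledge of $\sigma$. It is applied to named lists $\sigma X=(\sigma(X_1),\dots,\sigma(X_T))$.}

\medskip
We write $Y\approx_\delta Y'$ if the laws of $Y$ and $Y'$ are within total variation distance $\delta$, and $X_{\le\tau}$ for the first $\min(\tau,T)$ entries of $X$. Logarithms are in base $2$, and $(n)_t=n(n-1)\cdots(n-t+1)$.

\begin{defn}[Worth of an observation]
An observation $V$ is \emph{worth at most $\tau$ ratings, up to error $\delta$}, if there is a randomized map $\Sim$ such that $(h,V)\approx_\delta(h,\Sim(X_{\le\tau}))$.
\end{defn}

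This is the comparison of experiments of \citet{Blackwell} and \citet{LeCam}. Recall from \cite{AR} that an encoder is $(\gamma,\beta)$-valid if its output is within $(1-\gamma)\|h\|$ of $h$ with probability at least $\beta$. Here the probability includes the draw of $h$. Composing with $\Sim$ gives the following.

\begin{prop}
\label{p:trivial}
Suppose $V$ is worth at most $\tau$ ratings, up to error $\delta$. If some function of $V$ is a $(\gamma,\beta)$-valid encoder, then some randomized function of $X_{\le\tau}$ is a $(\gamma,\beta-\delta)$-valid encoder. Likewise, any label of $h$ that can be predicted from $V$ with accuracy $\beta$ can be predicted from $X_{\le\tau}$ with accuracy $\beta-\delta$.
\end{prop}

\subsection{Relation to other work}

{\bf Neighborhood graphs.} The closest work is \cite{AR}, which treats the overlap rule in one family of models, and the resulting graph at bounded degree. Overlap graphs are also studied under the name of random intersection graphs, for instance to decide when they differ from Erd\H{o}s--R\'enyi graphs \cite{BBN}. We know of no earlier bound of the kind in Theorem~\ref{t:graph}, which holds for all similarity measures.

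{\bf Fixed features.} Lower bounds for kernels and fixed embeddings \cite{BES,KMS} restrict the predictor placed on top of the features to be linear; see \cite{Barzilai} for a recent separation between learned and fixed features. We restrict the size of the representation and leave the predictor arbitrary.

{\bf Sketching and distributed estimation.} Min-wise hashing is due to \citet{Broder}. \citet{PSW} study its optimality for estimating set intersections. \citet{ACLST} find, up to logarithmic factors, the minimax rate for estimating a distribution when each user compresses several samples into a few bits. The cost of $\log(M/T)$ bits per sample already appears in their work. These results each concern one task, whereas Theorem~\ref{t:bits} simulates the sketch itself.

{\bf Lifting and presampling.} The proof of Theorem~\ref{t:bits} follows a plan from communication complexity and cryptography: a short message can be explained by fixing a few coordinates \cite{GLMWZ,GPW,Unruh,CDGS}. We use the density-restoring partition of \citet{GPW}. In our notation their theorem needs $M/T=T^{256}$, and it does not track the constant factor.

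{\bf Global hypercontractivity.} To reach $T$ close to $m$, we use a level-$d$ inequality for global functions, in the manner of \citet{KLLM} and \citet{KLM}. The bound in \cite{KLM} has the form $(Cqr^2/d)^d$, where $r$ is the globalness parameter and $2^{-q}$ is the density. Our sharp constant needs the first power of $r$, so Appendix~\ref{a:level} proves the bound $(50qr)^d$, using their approach through discrete derivatives.

\section{Generative models}
\label{s:models}

\subsection{Genre models}

We say that $X$ is \emph{drawn from} a set $G$ if it is a uniformly random sequence of $T$ distinct elements of $G$. A \emph{model} is any distribution of pairs $(h,G)$ in which $G\subseteq[M]$ always has at least $m$ elements. The set $G$ consists of the movies the user likes, and her ratings $X$ are drawn from $G$. In the separations of \cite{AR}, $h$ is a set of genres and $G$ is their union.

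A model is \emph{$\Lambda$-noisy} if $\Pr[a\in G\mid G\setminus\{a\}]\ge1/\Lambda$ almost surely, for every movie $a$. An example is a user who likes her genres, and also likes each other movie independently with probability $1/\Lambda$.

\subsection{Independent emissions}

In topic models and log-linear models, the ratings are independent draws from a distribution $P=P_h$. Below the birthday threshold these are close to genre models.

\begin{lem}
\label{l:iid}
Suppose $P(a)\le1/m$ for all $a$. Let $G$ contain each $a$ independently with probability $mP(a)$, and let $X$ be drawn from $G$ (and be arbitrary if $|G|<T$). Then $X$ is within total variation distance $2T^2/m$ of $P^{\otimes T}$, and $\Pr[|G|<m/2]\le e^{-m/8}$.
\end{lem}
\begin{proof}
If $x$ has distinct entries, then $\E[\,|G|\mid x\subseteq G]\le m+T$. By Jensen's inequality,
$$\Pr[X=x]\ge m^TP^{\otimes T}(x)\,\E\big[\,|G|^{-T}\mid x\subseteq G\big]\ge(1-T^2/m)\,P^{\otimes T}(x).$$
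Lists with a repeated entry have mass at most $T^2/m$ under $P^{\otimes T}$. The last claim is the Chernoff bound.
\end{proof}

So Theorem~\ref{t:bits} below also applies to independent emissions when $T\ll\sqrt m$, with $m/2$ in place of $m$.

\section{What a fixed representation can retain}
\label{s:bits}

A \emph{$b$-bit representation} is a function $f$ of the named list that takes at most $2^b$ values. This includes locality sensitive hashes, quantized random projections and the outputs of general-purpose compressors. If $f$ uses a random seed, we condition on the seed and give it to the observer.

\subsection{Keeping a few movies}

The min-hash sketch keeps the $\tau$ smallest names in the list.

\begin{prop}
\label{p:minhash}
Let $1\le\tau\le T$ and $0<\delta<1$. There is a representation $f$ with $\tau\log\frac{6M}{\delta T}+1$ bits such that, except with probability $\delta$, the pair $(\sigma,f(\sigma X))$ determines a list that has the same joint law with $(h,G)$ as $X_{\le\tau}$.
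\end{prop}
\begin{proof}
The list $\sigma X$ is uniform and independent of $(h,G,X)$. So the movies with the $\tau$ smallest names, in order of their names, have the required law. The largest of these names has mean $\tau(M+1)/(T+1)\le\tau M/T$. It therefore exceeds $L=\lceil\tau M/(\delta T)\rceil$ with probability at most $\delta$. Let $f$ output the set of these names if it lies in $[L]$, and a failure symbol otherwise. There are at most $(eL/\tau)^\tau+1$ outputs.
\end{proof}

\subsection{No fixed representation does better}

One might hope to gain by using all $T$ ratings, for instance by adding up random vectors attached to the movies. The next theorem rules this out.

\begin{thm}
\label{t:bits}
Let $b\ge1$ and $0<\delta\le1/2$, and set
$$q=b+\log\frac1\delta,\qquad r=\frac{\delta^2m}{100\,Tq},\qquad\tau=\Big\lfloor\frac q{\log r}\Big\rfloor.$$
Suppose $r\ge2+\ln T$. For every $b$-bit representation $f$ there is a randomized map $\Sim$ such that, for every set $G$ with $|G|\ge m$ and for $X$ drawn from $G$,
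$$(\sigma,f(\sigma X))\approx_{3\delta}\Sim(X_{\le\tau}).$$
In particular, in every model $(\sigma,f(\sigma X))$ is worth at most $\tau$ ratings, up to error $3\delta$.
\end{thm}

To interpret the bound, fix $\delta$ and suppose that $M=m^{1+o(1)}$, $T\le m^{1-\epsilon}$ and $b=m^{o(1)}$. Then Proposition~\ref{p:minhash} and Theorem~\ref{t:bits} give the same price, $(1+o(1))\log(m/T)$ bits per rating. The simulator does not depend on the model, so the min-hash sketch is optimal for all models and all tasks simultaneously.

We sketch the proof here and give it in full in Appendix~\ref{a:bits}. The observer knows the set $\sigma G$ for each candidate $G$, and wants to test whether the named list lies inside it. Cut the names into $T$ random blocks and let the user rate one movie in each, so that named lists form a product space. Each level set of $f$ splits into pieces. On each piece at most $\tau$ coordinates are fixed, and any $s$ of the others have joint density at most $r^s$. The level-$d$ inequality shows that such spread-out coordinates leave no detectable trace on $\sigma$. The simulator therefore makes up a named list, and arranges only that its fixed coordinates name movies the user really rated.

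The theorem extends to representations that are learned from too few users.

\begin{cor}
Let $f$ be a $b$-bit representation chosen as an arbitrary function of the named lists and latent representations of $t$ other, independent users. Define $r$ and $\tau$ with $m/2$ in place of $m$, and suppose $r\ge2+\ln T$. Then $\sigma$, the training data and $f(\sigma X)$ together are worth at most $\tau$ ratings, up to error $3\delta+2tT^2/m$.
\end{cor}
\begin{proof}
We may assume $tT\le m/2$. Condition on the training users, and on the restriction of $\sigma$ to the set $U$ of movies they rated. The simulator can sample all this by itself. Now $f$ is fixed, and the rest of $\sigma$ is uniform. If $X'$ is drawn from $G\setminus U$, then $X\approx_{tT^2/m}X'$. Replace $X$ by $X'$, apply Theorem~\ref{t:bits} to the movies outside $U$, and replace $X'_{\le\tau}$ by $X_{\le\tau}$.
\end{proof}

\section{The power of representation learning}

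We now turn to metrics. We show: \\
(i) the known separating example does not withstand a change of metric; \\
(ii) in every metric, a graph of degree $D$ is worth $O(D)$ ratings; \\
(iii) as a result, a different and equally simple example defeats all metrics.

\subsection{A fixed metric for the known example}
\label{s:prefix}

\noindent{\bf Setup:} In the example of \cite[Section 5.1.1]{AR} there are $k$ genres of size $m$, and each user likes one. A set of $pm$ movies is common to all genres, and every other movie is private to one genre. Here $p<1$ is a constant and $k$ is large.

Sort each named list in increasing order. Put two different lists at distance $2^{-j}$, where $j$ is the length of their longest common prefix. This is the kind of prefix metric used in LSH forests \cite{BCG}.

\begin{prop}
\label{p:prefix}
For every $j\le T$, the nearest of $N$ other users has the user's genre with probability at least $1-p^j-km^j/N$.
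\end{prop}
\begin{proof}
Given $\sigma$, the prefix of length $j$ takes at most $km^j$ values. A value of probability $\pi$ is taken by our user and by nobody else with probability $\pi(1-\pi)^N\le1/N$. So, except with probability $km^j/N$, the nearest neighbor shares her prefix. As in Proposition~\ref{p:minhash}, the prefix consists of $j$ distinct random movies of her genre. It contains a private movie except with probability at most $p^j$.
\end{proof}

Thus $N=km^{O(1)}$ users give accuracy $0.99$. The example is easy because a constant number of ratings reveal the genre. We show next that, when $M=O(m)$, this is the only way in which a graph of bounded degree can succeed.

\subsection{Separation from nearest neighbors and manifold learning}
\label{s:graph}

\noindent{\bf Setup:} Fix constants $\epsilon>0$ and $c,\Lambda\ge1$, and take any model with $m=M/\Lambda$. There are independent users $(h_j,G_j,X^j)$ for $j=0,\dots,N$, and $1\le D\le N\le M^c$. A \emph{neighborhood graph of degree $D$} is a graph on the users of one of two kinds.

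\smallskip
\noindent(a) \emph{Threshold graph.} For a fixed symmetric relation $\mathcal R$, users $i$ and $j$ are joined if $(\sigma X^i,\sigma X^j)\in\mathcal R$. The expected degree, over the users and $\sigma$, is at most $D$.

\smallskip
\noindent(b) \emph{Nearest-neighbor graph.} For a fixed real function $s$, each user $i$ has an ordered list of the $D$ other users $j$ with the largest scores $s(\sigma X^i,\sigma X^j)$. Ties are broken by independent uniform priorities in $[0,1]$, one for each user. In this case we assume that the model is $\Lambda$-noisy.

\smallskip
Neither $\mathcal R$ nor $s$ has to come from a metric or be efficiently computable. Each edge may also carry a weight of $c\log M$ bits, which is a fixed function of the named lists at its ends.

We want to classify user $0$. The \emph{view} $V$ consists of the whole graph, the naming $\sigma$, and $(h_j,G_j,X^j)$ for all $j\ge1$. Nearest-neighbor votes, label propagation and spectral embeddings of the graph \cite{BN} are all functions of the view.

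\begin{thm}
\label{t:graph}
For every $\delta>0$ there is a constant $K=K(\epsilon,c,\Lambda,\delta)$ such that the following holds for all $M\ge K$. If $DT^2\le M^{1-\epsilon}$, then the view of every neighborhood graph of degree $D$ is worth at most $KD$ ratings of user $0$, up to error $\delta$.
\end{thm}

The edges at user $0$ can be written down in about $D\log N$ bits, but Theorem~\ref{t:bits} does not apply to them. They depend on the other users, who may be numerous enough to reveal every genre, and a single bit that depends on those users could be the learned encoder. The proof has to use the fact that users are compared in pairs.

The idea is to draw the ratings of user $0$ from a random set $B$ of about $M^{1-\epsilon/2}/T$ movies, in a way that leaves her distribution unchanged. We then reveal $\sigma$ outside $B$. Every other user rates only $O(1)$ movies of $B$. She can therefore be generated by rejection sampling from a few \emph{drafts}, whose named lists do not depend on $\sigma$ inside $B$. We show that a list of $O(D)$ drafts, computed without knowing $\sigma$ inside $B$, contains all the true neighbors of user $0$. This list is a fixed representation for the smaller set of movies $B$, and Theorem~\ref{t:bits} applies to it. The set $B$ may be only slightly larger than $DT$, which is why we needed Theorem~\ref{t:bits} far beyond its own birthday threshold. The details are in Appendix~\ref{a:graph}.

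Two of the hypotheses deserve comment.

{\bf The birthday threshold is the right one.} Take two equally likely genres of size $m$ that share $pm$ movies, where $1-p\approx1/\log m$. Let $N=D=1$ and $T=\lceil m^{1/2+\epsilon}\rceil$, for a small $\epsilon$. The overlap of the two users has mean $T^2/m$ or $pT^2/m$, according to whether their genres agree. It is a sum of negatively correlated indicators, so its variance is at most its mean. A threshold graph thus reveals $h_0$ with probability $1-o(1)$, while $O(1)$ ratings are unlikely to include a private movie.

{\bf Noise is needed in case (b).} Split the movies into halves $H$ and $H'$, and take disjoint sets $P_1,P_2\subset H$ of size $\theta M$, where $\theta\to0$ and $\theta T\to\infty$. Let the genres $H$, $H'\cup P_1$ and $H'\cup P_2$ be equally likely, and let $N=M^3$ and $D=1$. Set $s(x,y)=1$ if $y_1$ is the name $1$ and $y_2$ occurs in $x$, and $s(x,y)=0$ otherwise. With probability $1/2-o(1)$, the movie named $1$ belongs only to genre $H$. In that case the nearest neighbor of a user of genre $H'\cup P_i$ has her second movie in $P_i$, with probability $1-o(1)$. This reveals $i$, which $O(1)$ ratings do not.

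\subsection{One learned bit against every fixed method}
\label{s:example}

\noindent{\bf Setup:} Split the movies into equal halves $H_{+1}$ and $H_{-1}$, and let $h$ be a uniform sign. The user likes all of $H_h$, and likes each movie of $H_{-h}$ independently with probability $1-\theta$. Fix $0<\alpha<\zeta$ with $\alpha+2\zeta<1$, and set $\theta=M^{-\alpha/2}$ and $T=\lceil M^\zeta\rceil$. Any $\alpha<1/3$ is possible, and so is any $\zeta<1/2$. All movies are equally popular in this model, so weighting them by popularity changes nothing.

\begin{thm}
\label{t:example}
In the setup of this section, as $M\to\infty$: \\
(i) From polynomially many unlabeled users and one labeled user, a polynomial-time algorithm finds a linear threshold function of the ratings that equals $h$ with probability $1-o(1)$. \\
(ii) From $\sigma$ and any fixed representation of $o(M^\alpha\log M)$ bits, $h$ can be predicted with probability at most $1/2+o(1)$. \\
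(iii) From the view of any neighborhood graph of degree $o(M^\alpha)$ on polynomially many users, $h_0$ can be predicted with probability at most $1/2+o(1)$. \\
(iv) Both bounds are tight. If $\omega\to\infty$, then accuracy $1-o(1)$ is achieved with some fixed representation of at most $\omega M^\alpha\log M$ bits, and with the view of some neighborhood graph of degree at most $\omega M^\alpha$.
\end{thm}

The learned encoder takes a majority vote of all $T$ ratings. Each vote has bias of order $\theta$, so about $\theta^{-2}=M^\alpha$ ratings are needed, and by the two previous theorems a fixed method has to pay for each of them. The calculations are in Appendix~\ref{a:example}.

\section{Conclusion}

In these models the benefit of representation learning does not depend on the metric it is compared with. Learning makes it possible to add up weak evidence from many ratings. A fixed representation or metric can do no better than pass along a few of the ratings.

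Several questions remain. Our constant in Theorem~\ref{t:bits} is sharp only for $b=m^{o(1)}$. The constant $K$ in Theorem~\ref{t:graph} is exponential in $c/\epsilon$, and we have not determined its true dependence on $N$ or on $M/m$. It would also be interesting to know how the worth of a $b$-bit representation grows once the number of training users passes $m/T^2$.

\newpage
\appendix

\section{A level-$d$ inequality}
\label{a:level}

Give $[n]^T$ the uniform measure. Let $E_i$ average over coordinate $i$, and put $L_i=I-E_i$ and $L_S=\prod_{i\in S}L_i$. The components $F^{=S}=L_S\prod_{i\notin S}E_iF$ of a function $F$ are orthogonal and sum to $F$. We write $F^{=d}=\sum_{|S|=d}F^{=S}$. We first prove a moment inequality of Rosenthal type, similar to those in \cite{KLLM,KLM}.

\begin{lem}
\label{l:moment}
Let $q\ge2$, and let $F$ map $[n]^T$ to a Euclidean space. Then $\E|F|^q\le\sum_{S\subseteq[T]}\E\,V_S^{q/2}$, where
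$$V_S(x_S)=(4q^2)^{|S|}\sum_{S'\subseteq[T]\setminus S}(3q)^{|S'|}\,\E\big[\,|F^{=S\cup S'}|^2\mid x_S\big].$$
\end{lem}
\begin{proof}
The Hessian of $|\cdot|^q$ at $a$ has norm at most $q^2|a|^{q-2}$, so
$$|a+y|^q\le|a|^q+q|a|^{q-2}\langle a,y\rangle+\tfrac{q^2}2(|a|+|y|)^{q-2}|y|^2.$$
The last term is at most $\frac32q^2|a|^{q-2}|y|^2$ if $|y|\le|a|/q$, and at most $(2q)^q|y|^q$ otherwise. Also $|a|^q+\frac q2|a|^{q-2}s\le(|a|^2+s)^{q/2}$ for $s\ge0$. Hence, for a random vector $Y$ with mean zero,
\begin{equation}
\label{e:onedim}
\E|a+Y|^q\le\big(|a|^2+3q\,\E|Y|^2\big)^{q/2}+\E|2qY|^q.
\end{equation}
We now use induction on $T$; the case $T=0$ is an equality. Fix $x_1,\dots,x_{T-1}$ and apply \eqref{e:onedim} with $a=E_TF$ and $Y=L_TF$. The first term is $|\tilde F|^q$, where $\tilde F=(E_TF,\sqrt{3q}\,L_TF)$ and the second entry is regarded as a vector in the $L^2$ space of functions of $x_T$. The induction hypothesis for $\tilde F$ gives the terms with $T\notin S$. The induction hypothesis for $2qL_TF(\cdot,x_T)$, averaged over $x_T$, gives the terms with $T\in S$.
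\end{proof}

\begin{lem}
\label{l:level}
Let $q\ge2$ and $r\ge1$. Suppose $\phi\colon[n]^T\to\mathbb R$ satisfies $|\phi|\le2^q$, and $\E[\,|\phi|\mid x_S]\le r^{|S|}$ for all $S$ and $x_S$, including $S=\emptyset$. Then $\|\phi^{=d}\|_2^2\le(50qr)^d$ for all $d\ge0$.
\end{lem}
\begin{proof}
We use induction on $d$, for all $T$ at once. The case $d=0$ is clear. Let $d\ge1$, $A=50qr$, $F=\phi^{=d}$ and $W=\|F\|_2^2$. Suppose for a contradiction that $W>A^d$.

In Lemma~\ref{l:moment} we have $V_S=0$ for $|S|>d$. For $|S|=s\le d$,
$$V_S(x_S)=(4q^2)^s(3q)^{d-s}\,\big\|\big(L_S\phi(x_S,\cdot)\big)^{=d-s}\big\|_2^2.$$
The function $L_S\phi$ is a signed sum of $2^s$ averages of $\phi$, so $L_S\phi(x_S,\cdot)/(2r)^s$ satisfies the hypotheses of the lemma. For $s\ge1$, induction gives
$$V_S\le(16q^2r^2)^s(3qA)^{d-s}\le(0.06A^2)^d\le0.06^dW^2.$$
Also $V_\emptyset=(3q)^dW\le0.06^dW^2$, and
$$\sum_S\E V_S=(4q^2+3q)^dW\le(2q)^d(3q)^dW\le(2q)^d\,0.06^dW^2.$$
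Lemma~\ref{l:moment} now gives $\|F\|_q^q\le(2q)^d(0.06^dW^2)^{q/2}$. Since $(2q)^{1/q}\le2$, we get $\|F\|_q\le0.24^{d/2}W<W/2$. But H\"older's inequality gives
$$W=\langle\phi,F\rangle\le\|\phi\|_1^{1-1/q}\,\|\phi\|_\infty^{1/q}\,\|F\|_q\le2\|F\|_q,$$
which is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t:bits}}
\label{a:bits}

Here and in Appendix~\ref{a:graph} we use two standard facts about a hypergeometric variable with mean $\bar g$. Its variance is at most $\bar g$, and it is less than $\bar g/2$ with probability at most $e^{-\bar g/8}$.

Let $n=\lfloor M/T\rfloor$. Under a reference measure $\mu$, let $B_1,\dots,B_T$ be uniformly random disjoint blocks of $n$ names, and let $u$ be uniform in $B_1\times\dots\times B_T$. Let $\sigma$ be uniform and independent of these.

\paragraph{The partition.} Fix the blocks and identify their product with $[n]^T$. For each value $z$ of $f$, start with $Y'=\{u:f(u)=z\}$, and repeat the following step as long as $Y'$ has measure at least $2^{-q}$. Choose an inclusion-maximal $C\subseteq[T]$, possibly empty, for which some $a$ satisfies
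$$\Pr_{u\in Y'}[u_C=a]\ge(r/n)^{|C|}.$$
Remove the \emph{piece} $Y=\{u\in Y':u_C=a\}$ from $Y'$, and set $C(u)=C$ for $u\in Y$. The points that are never removed have total measure at most $2^b2^{-q}=\delta$. For them we set $C(u)=\emptyset$.

A piece fills at least a fraction $2^{-q}r^{|C|}$ of the subcube $\{u_C=a\}$. Hence $|C|\le\tau$. Let $\phi$ be the density of the coordinates outside $C$ of a uniform point of $Y$. The same bound gives $\phi\le2^q$, and the maximality of $C$ gives $\E[\phi\mid u_S]\le r^{|S|}$. So Lemma~\ref{l:level} applies to $\phi$.

\paragraph{The simulator.} $\Sim$ samples the blocks and $u$ as under $\mu$, and computes $C(u)=\{i_1<i_2<\cdots\}$. It chooses $\sigma$ uniformly subject to $\sigma(X_j)=u_{i_j}$ for $j\le|C(u)|$, and outputs $(\sigma,f(u))$. This uses only $f$ and $X_{\le\tau}$.

\paragraph{Three measures.} Fix $G$. Under $\mu$, the size $g_i=|B_i\cap\sigma G|$ is hypergeometric, with mean
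$$\bar g=\frac{n|G|}M\ge\frac m{2T}=\frac{50qr}{\delta^2}.$$
Let $\mathcal E$ be the event that $g_i\ge\bar g/2$ for all $i$. Since $q\ge2$ and $r\ge2+\ln T$, we have $\mu(\mathcal E^c)\le Te^{-12r/\delta^2}\le\delta/10$. On $\mathcal E$, put $w_i=(n/g_i)\one\{u_i\in\sigma G\}$. Writing $C=C(u)$, define measures $\nu_1,\nu_2,\nu_3$ by the following densities with respect to $\mu$:
$$p_1=\one_{\mathcal E}\prod_{i=1}^Tw_i,\qquad p_2=\one_{\mathcal E}\prod_{i\in C}w_i,\qquad p_3=\frac{(M)_{|C|}}{(|G|)_{|C|}}\prod_{i\in C}\one\{u_i\in\sigma G\}.$$
The measure $\nu_3$ is the law of the simulator's variables.

The measure $\nu_1$ has mass $\mu(\mathcal E)$. Its $\sigma$-marginal is uniform, because $\mu(\mathcal E\mid\sigma)$ does not depend on $\sigma$. Given $\sigma$, the list $u$ has distinct entries in $\sigma G$, and its law is invariant under permutations of $\sigma G$. So under the normalized $\nu_1$, the pair $(\sigma,u)$ has exactly the law of $(\sigma,\sigma X)$. For any event $A$ concerning $(\sigma,f(u))$, it follows that
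\begin{equation}
\label{e:first}
\Pr[(\sigma,f(\sigma X))\in A]\le\nu_1(A)+\delta/10.
\end{equation}

\paragraph{From $\nu_1$ to $\nu_2$.} Condition on the blocks and on the sets $\sigma^{-1}B_i$, and suppose $\mathcal E$ holds. Under $\mu$, the sets $B_i\cap\sigma G$ are now independent uniform subsets of sizes $g_i$, and they are independent of $u$. For fixed $u$, the $w_i$ are therefore independent with mean $1$. So $u$ is uniform under both $\nu_1$ and $\nu_2$.

Condition further on $u$ lying in a piece $Y$. This fixes $f(u)$, $C$ and $u_C$. The two densities of $\sigma$ are $R\prod_{i\in C}w_i$ and $\prod_{i\in C}w_i$, where $R=\E_{u\in Y}\prod_{i\notin C}w_i$. As $R$ is independent of $\prod_{i\in C}w_i$, their total variation distance is $\frac12\E|R-1|$. For $v,v'\in B_i$, a direct count gives
$$\E[w_i(v)w_i(v')]=1+\lambda_i\big(n\one\{v=v'\}-1\big),\qquad\lambda_i=\frac{n-g_i}{g_i(n-1)}\le\frac2{\bar g}.$$
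The functions $1$ and $n\one\{v=v'\}-1$ are the kernels of $E_i$ and $L_i$. So Lemma~\ref{l:level} gives
$$\E(R-1)^2=\sum_{S\ne\emptyset}\|\phi^{=S}\|_2^2\prod_{i\in S}\lambda_i\le\sum_{d\ge1}\Big(\frac{100qr}{\bar g}\Big)^d\le\sum_{d\ge1}(2\delta^2)^d\le4\delta^2.$$
The distance on each piece is thus at most $\delta$. Adding the points that lie in no piece, we get
\begin{equation}
\label{e:second}
\nu_1(A)\le\nu_2(A)+2\delta.
\end{equation}

\paragraph{From $\nu_2$ to $\nu_3$.} Let $t_i=g_i/\bar g-1$. Where $p_2>0$, we have $p_3/p_2\ge\prod_{i\in C}(1+t_i)$ and $t_i\ge-1/2$. Hence
$$1-\frac{p_3}{p_2}\le-\sum_{i\in C}\ln(1+t_i)\le\Big|\sum_{i\in C}t_i\Big|+\sum_{i\in C}t_i^2.$$
By the previous step, the joint law of $C$ and $(g_i)$ under $\nu_2$ is their law under $\mu$ restricted to $\mathcal E$. Under $\mu$, the blocks and $C$ are independent of $\sigma$. Given them, each $g_i$ is hypergeometric, and so is $\sum_{i\in C}g_i$. Since $\tau\le q$, we have $\tau/\bar g\le\delta^2/100$, and
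\begin{equation}
\label{e:third}
\nu_2(A)-\nu_3(A)\le\sqrt{\tau/\bar g}+\tau/\bar g\le\delta/5.
\end{equation}
Inequalities \eqref{e:first}, \eqref{e:second} and \eqref{e:third} hold for every $A$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{t:graph}}
\label{a:graph}

We assume $\delta\le1/2$ and prove the theorem with error $6\delta$, which suffices. All constants depend only on $\epsilon,c,\Lambda,\delta$, and $M$ is large in terms of them. Set
$$M'=\Big\lceil\frac{M^{1-\epsilon/2}}T\Big\rceil,\qquad m'=\frac{M'}{2\Lambda},\qquad\kappa=\frac{TM'}m,\qquad\ell=\Big\lceil\frac{2(c+1)}\epsilon\Big\rceil.$$
Then $M'\ge DTM^{\epsilon/2}$, $\kappa\le2\Lambda M^{-\epsilon/2}$ and $N\kappa^\ell=O(1/M)$.

\subsection*{Step 1: another way to generate the users}

Sample $\sigma$, the pairs $(h_j,G_j)$ and the priorities. Independently, sample a uniformly random set $B$ of $M'$ movies.

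If $|G_0\cap B|\ge m'$, draw $X^0$ from $G_0\cap B$. Otherwise, which has probability at most $e^{-M'/(8\Lambda)}$, draw it from $G_0$. Averaged over $B$, the law of $X^0$ is invariant under permutations of $G_0$, so it is the correct law.

For $j\ge1$, draw independent \emph{drafts} $Y^{j,1},Y^{j,2},\dots$ from $G_j\cup B$. Let $X^j$ be the first draft contained in $G_j$. Whatever $B$ is, $X^j$ is then drawn from $G_j$. So $\sigma$ and the $N+1$ users have exactly the joint law in the theorem.

A draft contains at least $t$ movies of $B$ with probability at most $\binom Tt(M'/m)^t\le\kappa^t$. In particular, it is rejected with probability at most $\kappa$. From now on we consider only the first $\ell$ drafts of each user. Let $\mathcal L$ be the event that each of them has fewer than $\ell$ movies of $B$. By a union bound, with probability $1-o(1)$,
\begin{equation}
\label{e:good}
\mathcal L\text{ holds},\qquad X^0\subseteq B,\qquad\text{and each }X^j\ (j\ge1)\text{ is one of }Y^{j,1},\dots,Y^{j,\ell}.
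\end{equation}

Let $\Xi$ consist of $B$, the restriction of $\sigma$ to $[M]\setminus B$, the priorities, the pairs $(h_j,G_j)$ for $j\ge1$, and the \emph{named} drafts $\sigma Y^{j,l}$. A named draft is drawn from $\sigma(G_j\setminus B)\cup\sigma(B)$, and this set is determined by $G_j$, $B$ and the restriction of $\sigma$ to $[M]\setminus B$. This gives the first of the following two properties; the second is clear from the construction.
\begin{itemize}
\item[(P1)] Given $\Xi$ and $(h_0,G_0,X^0)$, the restriction $\sigma|_B$ is a uniform bijection from $B$ to $\sigma(B)$.
\item[(P2)] Given $B$, the variable $\Xi$ is independent of $(h_0,G_0,X^0)$.
\end{itemize}

\subsection*{Step 2: a short list of possible neighbors}

\begin{lem}
\label{l:list}
There is a set $J\subseteq[N]\times[\ell]$, determined by $\Xi$ and $\sigma X^0$, such that the following holds with probability at least $1-2\delta-o(1)$. The size of $J$ is $O(D)$, and for every user $j$ joined to user $0$ in either direction there is a pair $(j,l)\in J$ for which $Y^{j,l}$ is the accepted draft of $j$.
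\end{lem}

\begin{proof}[Proof for threshold graphs]
Let $J$ consist of the drafts that share fewer than $\ell$ movies with $X^0$ and satisfy $(\sigma X^0,\sigma Y^{j,l})\in\mathcal R$. Under \eqref{e:good}, it contains all the neighbors. By Markov's inequality, it is enough to show that $\E|J|=O(D)$.

The \emph{pattern} of two lists $x,y$ is the set of pairs $(i,i')$ with $x_i=y_{i'}$. The naming $\sigma$ is uniform and independent of the unnamed lists. So, given two unnamed lists, the probability that their named versions are related depends only on their pattern. Fix a pattern $\pi$ with $t<\ell$ pairs. A draft is drawn from a set of size at least $m$, so
$$\Pr[(X^0,Y^{j,l})\text{ has pattern }\pi]\le(m-\ell)^{-t}.$$
For the true users $0$ and $1$, let $I=|G_0\cap G_1|$. By Cauchy--Schwarz, $\E I=\sum_a\Pr[a\in G_0]^2\ge M/\Lambda^2$. By Jensen's inequality, the $t$ equalities in $\pi$ hold with probability at least
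$$\E[(I)_t]\,M^{-2t}\ge(M/\Lambda^2-\ell)^tM^{-2t}.$$
Given these equalities, a further one occurs with probability at most $T^2/(m-\ell)\le1/2$. So $\pi$ is at most $2(2\Lambda^3)^\ell$ times as likely for $(X^0,Y^{j,l})$ as for $(X^0,X^1)$. Summing over patterns,
$$\E|J|\le2(2\Lambda^3)^\ell\,\ell N\Pr[(\sigma X^0,\sigma X^1)\in\mathcal R]\le2(2\Lambda^3)^\ell\,\ell D.\qedhere$$
\end{proof}

\begin{proof}[Proof for nearest-neighbor graphs]
Give each draft the priority of its user. Any list then ranks other lists by score, with ties broken by priority. For a draft $Y^{j,l}$, define
\begin{align*}
\rho_{j,l}&=\#\{i\notin\{0,j\}:\ Y^{j,l}\text{ ranks }Y^{i,1}\text{ above }X^0\},\\
\rho'_{j,l}&=\#\{i\notin\{0,j\}:\ X^0\text{ ranks }Y^{i,1}\text{ above }Y^{j,l}\}.
\end{align*}
Let $J$ consist of the pairs with $\min(\rho_{j,l},\rho'_{j,l})<R_0$. Here $R_0=K_0D$ for a large integer constant $K_0$.

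Let $A_i$ be the event that $Y^{i,1}$ is accepted, and let $\eta=\Lambda^{-\ell}$. We use these events under two different conditionings.

\emph{First conditioning.} Condition on $\sigma$, $B$, $X^0$, the priorities and the drafts, and suppose $\mathcal L$ holds. Then all $\rho_{j,l}$ and $\rho'_{j,l}$ are determined, and the $A_i$ are independent. The drafts of user $i$ depend on $G_i$ only through $G_i\setminus B$, and $A_i$ asks that fewer than $\ell$ given movies of $B$ lie in $G_i$. As the model is $\Lambda$-noisy, each $A_i$ has probability at least $\eta$.

\emph{Second conditioning.} Condition instead on $\sigma$, $B$, the priorities and all the $(G_i,X^i)$. In rejection sampling, the number of attempts is independent of the accepted value. So the $A_i$ are again independent, and each has probability at least $1-\kappa\ge1/2$.

We claim that, for every integer $R\ge1$,
\begin{equation}
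\label{e:rank}
\Pr[\mathcal L,\ \rho_{j,l}<R]\le\frac{2R}{\eta N},
\end{equation}
and that the same holds for $\rho'_{j,l}$. The drafts of user $j$ are exchangeable, so we may take $l=1$. By the first conditioning, the left side is at most $\eta^{-1}\Pr[A_j,\ \rho_{j,1}<R]$. Consider the true users that $X^j$ ranks above $X^0$. The true users are exchangeable, so the number of these is uniform on $\{0,\dots,N-1\}$. If $A_j$ holds and $\rho_{j,1}<R$, then $A_i$ holds for fewer than $R$ of them. By the second conditioning, this has probability at most
$$\frac1N\sum_{t\ge0}\Pr[\mathrm{Bin}(t,1/2)<R]=\frac{2R}N,$$
since the sum is the mean waiting time for $R$ successes. This proves \eqref{e:rank}. For $\rho'_{j,l}$, apply the same argument to the true users that $X^0$ ranks above $X^j$.

By \eqref{e:rank}, $\E[\one_{\mathcal L}|J|]\le4\ell R_0/\eta$. So, by Markov's inequality, $|J|=O(D)$ except with probability $\delta+o(1)$.

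It remains to bound the chance of missing a neighbor. Suppose $X^j=Y^{j,l}$ and user $j$ lists user $0$. Then $A_i$ holds for fewer than $D$ of the indices $i$ counted by $\rho_{j,l}$. If $\rho_{j,l}\ge2D/\eta$, this has probability at most $e^{-\eta\rho_{j,l}/8}$ under the first conditioning, by the Chernoff bound. The same holds with $\rho'_{j,l}$ when user $0$ lists user $j$. Take $K_0\ge2/\eta$, and group the values of $\rho_{j,l}$ and $\rho'_{j,l}$ into intervals $[2^tR_0,2^{t+1}R_0)$. By \eqref{e:rank}, the probability that \eqref{e:good} holds and a neighbor is missed is at most
$$\sum_{t\ge0}\frac{2^{t+3}\ell R_0}\eta\,e^{-\eta2^tR_0/8}.$$
This tends to $0$ as $R_0\to\infty$, so it is at most $\delta$ once $K_0$ is large enough.
\end{proof}

\subsection*{Step 3: the list is a fixed representation on $B$}

Define a message $Z=f_\Xi(\sigma X^0)$ as follows. If $J$ exceeds the size bound in Lemma~\ref{l:list}, the message is empty. Otherwise it lists the drafts in $J$, with the weights their edges to and from user $0$ would have. In case (b) it also gives two counts for each listed draft: how many drafts it ranks above $X^0$, and how many drafts $X^0$ ranks strictly above it. The message has $b=O(D\log M)$ bits.

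Suppose that \eqref{e:good} and the conclusion of Lemma~\ref{l:list} hold. Then the view can be computed from $(\Xi,\sigma|_B,Z)$. Indeed, $\Xi$ and $\sigma|_B$ determine the accepted drafts. So they determine users $1,\dots,N$, and all relations, scores and weights among them. In case (a), the neighbors of user $0$ are the accepted drafts in $J$. In case (b), the first count places user $0$ in the ranking of each user whose accepted draft is in $J$, and no other user lists her. The second count orders these users in her own ranking, and the first $D$ of them form her list.

Now condition on $\Xi$ and $(h_0,G_0)$, and suppose $|G_0\cap B|\ge m'$. By (P1) and (P2), Theorem~\ref{t:bits} applies to $f_\Xi$, with $B$ as the set of movies, $\sigma(B)$ as the set of names, and $G_0\cap B$ as the liked set. Its parameters satisfy
$$q=O(D\log M),\qquad r=\frac{\delta^2M'}{200\Lambda Tq}\ge M^{\epsilon/3}.$$
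So its simulator reads $\tau$ ratings, where $\tau\le\min(KD,T)$ for a constant $K$. From $W=X^0_{\le\tau}$ it produces $(\sigma|_B,Z)$, up to error $3\delta$. It depends on $\Xi$ but not on $(h_0,G_0)$, and by (P2) we can sample $\Xi$ from $B$ alone. We obtain a randomized map $\Sim'$ with
\begin{equation}
\label{e:withB}
(h_0,V)\approx_{5\delta+o(1)}(h_0,\Sim'(B,W)).
\end{equation}

\subsection*{Step 4: removing $B$}

Given $W$, let $\tilde B$ be a uniformly random set of $M'$ movies that contains $W$. We show that $(B,W)\approx_{o(1)}(\tilde B,W)$ given $(h_0,G_0)$.

Let $g=|G_0\cap B|$, which is hypergeometric with mean $\bar g=M'|G_0|/M\ge M'/\Lambda$. A possible value of $(B,W)$ with $g\ge m'$ has probability $1/\big(\binom M{M'}(g)_\tau\big)$. The pair $(\tilde B,W)$ takes the same value with probability $1/\big((|G_0|)_\tau\binom{M-\tau}{M'-\tau}\big)$. The ratio of the second probability to the first is
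$$\frac{(g)_\tau(M)_\tau}{(|G_0|)_\tau(M')_\tau}\ge\Big(\frac{g-\tau}{\bar g}\Big)^\tau\ge1-\frac{\tau(|g-\bar g|+\tau)}{\bar g}.$$
So the total variation distance is at most $\Pr[g<m']+\tau/\sqrt{\bar g}+\tau^2/\bar g$. This is $o(1)$, because $\tau^2\le KDT$ and $\bar g\ge DTM^{\epsilon/2}/\Lambda$.

By \eqref{e:withB}, the map $\Sim(W)=\Sim'(\tilde B,W)$ therefore has error at most $6\delta$. \qed

\section{Proof of Theorem~\ref{t:example}}
\label{a:example}

Apply Lemma~\ref{l:iid} with $M(1-\theta/2)$ in the role of $m$. Since $T^2=o(M)$, given $h$ the list $X$ is within $o(1)$ of $T$ independent draws from a distribution $P_h$. This distribution is uniform on each half, and $P_h(H_h)=1/(2-\theta)\ge1/2+\theta/4$. Two facts follow for $\tau\le T$.
\begin{itemize}
\item[(F1)] If $\tau\theta^2\to\infty$, the half containing the majority of $\tau$ ratings is $H_h$ with probability $1-o(1)$. This is Hoeffding's inequality.
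\item[(F2)] If $\tau\theta^2\to0$, no function of $\tau$ ratings predicts $h$ with probability above $1/2+o(1)$. This follows from $\mathrm{KL}(P_{+1}\|P_{-1})=O(\theta^2)$ and Pinsker's inequality.
\end{itemize}

\paragraph{Proof of (i).} Let $\xi=\E[1/(|G|)_2]\ge M^{-2}$. For $a\ne a'$,
$$\Pr[X_1=a,X_2=a']=\frac12\sum_{h=\pm1}\Pr[a,a'\in G\mid h]\ \E\big[1/(|G|)_2\mid h,\ a,a'\in G\big].$$
Given $h$, conditioning on $a,a'\in G$ amounts to adding these two movies to $G$. So each conditional expectation is $\xi(1+O(1/M))$. The probability is therefore $\xi(1-\theta+\theta^2/2+O(1/M))$ if $a,a'$ are in the same half, and $\xi(1-\theta+O(1/M))$ otherwise. As $\theta^2\ge M^{-1/3}$, the gap between the two cases exceeds $M^{-3}$ and dominates the error terms.

With $M^7$ unlabeled users, the empirical frequencies of all named pairs are accurate to $o(M^{-3})$ with probability $1-o(1)$. Thresholding midway between the largest and the smallest frequency recovers the two named halves. By (F1), the majority vote over all $T$ ratings then gives $h$ up to a global sign, and one labeled user fixes the sign with probability $1-o(1)$.

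\paragraph{Proof of (ii) and (iii).} For large $M$ the model is $2$-noisy, and $|G|\ge M/2$. Fix a small $\delta>0$. In (ii), Theorem~\ref{t:bits} applies with $r\ge M^{1-\zeta-\alpha-o(1)}$, so $\tau=o(M^\alpha)$. In (iii), Theorem~\ref{t:graph} applies with $\epsilon=(1-\alpha-2\zeta)/2$, and $KD=o(M^\alpha)$. By (F2) and Proposition~\ref{p:trivial}, the accuracy in both cases is at most $1/2+3\delta+o(1)$. Since $\delta$ was arbitrary, the claims follow.

\paragraph{Proof of (iv).} We may assume that $\omega$ grows slowly enough that $\omega M^\alpha=o(T)$. For the representation, use (F1) and Proposition~\ref{p:minhash} with $\delta=1/\log M$ and $\tau=\lfloor\omega M^\alpha/2\rfloor$.

For the graph, let $N=M^2$ and $D=\lfloor\omega M^\alpha\rfloor$. Set $s(x,y)=1$ if $y_1$ occurs in $x$, and $s(x,y)=0$ otherwise. By symmetry, a user's first movie is uniform on $[M]$. So with probability $1-o(1)$, at least $D$ users receive score $1$ from user $0$. The first movies of her $D$ neighbors are then independent uniform entries of $X^0$. Since $D=o(T)$, they include $(1-o(1))D$ distinct movies with probability $1-o(1)$. Given their number, these movies form a uniform sample without replacement from $G_0$. The view contains them, and (F1) applies. \qed

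\end{document}
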